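# The Number of Continuous Pieces of Linear Immersions for Gradient-Like Morse–Smale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-to-one linear immersions (Koopman embeddings) of multistable systems typically have to be discontinuous. We determine how discontinuous they have to be for gradient-like Morse–Smale systems on a compact manifold or attractor. Let $h$ be the number of equilibria in a longest heteroclinic chain. We prove that there is a one-to-one linear immersion that is continuous on each of $k$ sets covering the non-equilibrium states, and whose Jordan blocks on the imaginary axis have size at most $r$, if and only if
$$h\le \max\{3,\ 2+\lfloor\log_2 r\rfloor\}^k .$$
In particular, the discontinuities can always be confined to the equilibria. For $h\ge4$, the smallest block size that allows this is $2^{h-2}$. If the immersion must be locally Hölder on each set, the condition becomes $h\le3^k$, with no restriction on the matrix. The continuous result extends to the whole domain of attraction when the flow is complete.

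## 1 Introduction

A linear immersion of a nonlinear system sends its trajectories to those of a finite-dimensional linear system. If the immersion is one-to-one, the linear system predicts the nonlinear one exactly. Liu, Ozay and Sontag [1] showed that multistability obstructs this. On a path-connected domain with precompact trajectories and countably many $\omega$-limit sets, a continuous linear immersion gives all these sets the same image.

The usual remedy is to cut the state space into basins of attraction and to use one continuous map on each. A different remedy appears in Example 2 of [1]. It immerses a complete scalar system with finitely many equilibria in a double integrator, by a one-to-one map that is discontinuous only at the equilibria. On the line, the two remedies look alike, because basin boundaries are equilibria. In higher dimensions they are very different. This raises the question of how many continuous pieces a one-to-one linear immersion needs, and whether a Jordan block, such as the double integrator, can reduce that number.

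We answer both questions for gradient-like Morse–Smale systems (Assumption 1). The answer depends only on the number $h$ of equilibria in a longest heteroclinic chain. Pieces are counted on the complement of the finitely many equilibria. For these systems, our contributions are:

- We find the exact trade-off between the number of pieces and the size of the Jordan blocks on the imaginary axis. The lower bound allows arbitrary sets as pieces (Section 3).
- We deduce that, for $n$ states and $k$ pieces, the least lifted dimension is $2^{h^{1/k}}$ up to a factor polynomial in $n$ (Section 3).
- We show that, for $h\ge2$, the least number of locally Hölder pieces is $\lceil\log_3h\rceil$, however large the linear system may be (Section 4).
- We extend the main theorem to the domain of attraction of a complete flow (Section 5).

**Related work:** Kvalheim and Arathoon [2] characterize continuous linearizing embeddings on compact sets and on basins of compact attractors. In [3], they construct linearizable systems with several isolated equilibria and observe that heteroclinic orbits are an obstruction. Like [1], these papers concern a single continuous map.

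Discontinuous immersions appear in Bakker et al. [4], whose conjecture, as reported in [1], places the discontinuities on basin boundaries. Models assembled from invariant regions are developed in [5, 6, 7]. Most recently, Shah and Cortés [8] learn the partition by $\omega$-limit sets and fit one model per cell. To our knowledge, the number of pieces has not been minimized before. The optimal pieces turn out to cross basin boundaries.

Several of our tools have precedents. Building eigenfunctions from cross-sections is standard; see [9]. Covering a domain by $k$ sets of continuity is studied in computable analysis, and our induction on nested neighborhoods is related to Ziegler's witnesses of discontinuity [10]. Limits of long trajectory segments halve Jordan blocks on the imaginary axis, as in the iterated cores that Berger and Wynne [11] use to classify linear flows, following Kuiper and Ladis. This halving is the source of the powers of two below.

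**Notation:** The imaginary unit is $\mathrm i$. We write $|\cdot|$ for Euclidean norms and $B(z,\rho)$ for closed balls. The stable and unstable manifolds of an equilibrium $e$ are $W^s(e)$ and $W^u(e)$.

## 2 Preliminaries

### 2.1 Problem Statement

Consider $\dot x=f(x)$, where $f$ is a smooth vector field on an $n$-dimensional manifold $\mathcal M$, with flow $\varphi_t$. We regard $\mathcal M$ as a closed submanifold of $\mathbb R^{2n+1}$. Let $\mathcal X\subseteq\mathcal M$ be invariant, and let $E$ be the set of equilibria in $\mathcal X$.

**Definition 1.** A *linear immersion* is a map $F:\mathcal X\to\mathbb R^m$, not necessarily continuous, together with a matrix $A$ such that $F(\varphi_t(x))=e^{At}F(x)$ for all $x$ and $t$. It *has $k$ pieces* if $\mathcal X\setminus E$ is a union of $k$ sets such that the restriction of $F$ to each set is continuous.

**Remark 1.** Pieces may be empty, and need not be invariant or measurable. If $E$ is finite, covering it as well costs at most one more piece.

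**Example 1.** Consider two bistable switches $\dot x_j=x_j-x_j^3$ on $\mathcal X=[-1,1]^2$. In the open square, $y_j=x_j/\sqrt{1-x_j^2}$ satisfies $\dot y_j=y_j$. Away from the origin, the map
$$F=\Big(\frac{y}{|y|^2},\ \frac{y_1y_2}{|y|},\ \frac{y_1y_2\,y}{|y|^2}\Big)\in\mathbb R^5$$
is a one-to-one immersion with $A=\operatorname{diag}(-1,-1,1,1,1)$. It extends continuously to the open edges. For instance, it equals $(0,0,y_2,y_2,0)$ on $x_1=1$. The extension is one-to-one on $\mathcal X\setminus E$. Set it to zero on $E$, and add a coordinate that labels the nine equilibria. The result is a one-to-one linear immersion with one piece, which is continuous across the basin boundaries away from $E$.

We will see that no diagonalizable matrix can do the same for three switches.

> **Problem:** Find the least number of pieces of a one-to-one linear immersion, and its dependence on the matrix $A$.

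### 2.2 Technical Definitions

The following holds throughout the paper.

**Assumption 1.**

- (A1) $\mathcal X$ is compact, $E$ is finite and consists of hyperbolic equilibria, and every trajectory in $\mathcal X$ converges to an equilibrium in each time direction.
- (A2) $W^u(e)\subseteq\mathcal X$ for all $e\in E$.
- (A3) $W^u(e)$ and $W^s(e')$ intersect transversally for all $e,e'\in E$.

This covers generic gradient systems on closed manifolds [12]. It also covers global attractors of dissipative gradient systems with hyperbolic equilibria and transverse connections.

**Definition 2.** Let $H(e,e')=(W^u(e)\cap W^s(e'))\setminus E$, and write $e\to e'$ if this set is nonempty. The *height* $h$ is the largest number of equilibria in a chain $e_1\to\cdots\to e_h$. The *rank* of $e$ is the largest number of arrows in a chain ending at $e$.

By (A3), each arrow lowers the dimension of the unstable manifold. Hence there are no cycles, and $h\le n+1$. The rank takes values in $\{0,\dots,h-1\}$ and increases along arrows. Let $\mathrm{rk}^-(x)$ and $\mathrm{rk}^+(x)$ be the ranks of the backward and forward limits of $x$. For an integer $c\ge1$, put
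$$O_c=\{x\in\mathcal X:\ \mathrm{rk}^-(x)<c\le\mathrm{rk}^+(x)\}.$$

We use a theorem of Conley [13, Ch. II]. The sets $\{\mathrm{rk}^-\ge c\}$ and $\{\mathrm{rk}^+<c\}$ form an attractor–repeller pair in $\mathcal X$. There is a continuous $V_c:\mathcal X\to[0,1]$ that equals $0$ exactly on the first set, equals $1$ exactly on the second, and decreases strictly along trajectories in $O_c$. In particular, $O_c$ is open.

**Lemma 1.** *There is a continuous $\tau_c:\mathcal X\to[-\infty,\infty]$ with $\tau_c\circ\varphi_t=\tau_c-t$. It equals $-\infty$ on $\{\mathrm{rk}^-\ge c\}$ and $+\infty$ on $\{\mathrm{rk}^+<c\}$, and it is finite and locally Lipschitz on $O_c$.*

**Proof.** Let $\sigma(x)$ be the time at which $V_c(\varphi_t(x))=1/2$, with the stated infinite values outside $O_c$. The conditions $\sigma(x)>t$ and $\sigma(x)<t$ are equivalent to $V_c(\varphi_t(x))>1/2$ and $V_c(\varphi_t(x))<1/2$, respectively. Thus $\sigma$ is continuous.

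Choose a Lipschitz function $\chi_c\ge0$ with compact support in $O_c$ that is positive on $\{V_c=1/2\}$. On $O_c$, set
$$\tau_c(x)=\int s\,\chi_c(\varphi_s(x))\,ds\Big/\int\chi_c(\varphi_s(x))\,ds .$$
For some constant $C$, both integrands vanish unless $|s-\sigma(x)|\le C$. Hence $\tau_c$ is locally Lipschitz on $O_c$, and $|\tau_c-\sigma|\le C$ gives continuity on $\mathcal X$. A change of variables gives $\tau_c\circ\varphi_t=\tau_c-t$. $\square$

The next lemma is the standard gluing property of transverse connections. It matters that *every* large passage time is allowed.

**Lemma 2.** *Let $x\in H(e,e')$ and $y\in H(e',e'')$. There are $C,\lambda>0$ such that, for every sufficiently large real $T$, some $x_T\in H(e,e'')$ satisfies*
$$|x_T-x|+|\varphi_T(x_T)-y|\le Ce^{-\lambda T}.$$
*In particular, the relation $\to$ is transitive.*

**Proof.** Choose coordinates $(\xi^-,\xi^+)$ near $e'$ in which the local stable and unstable manifolds are $\{\xi^+=0\}$ and $\{\xi^-=0\}$. In adapted norms on a small closed box $K$, $|\xi^+|$ grows and $|\xi^-|$ decays at exponential rate at least $\lambda>0$.

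There is a neighborhood $K'$ of $e'$ such that trajectory segments in $\mathcal X$ with both ends in $K'$ stay in $K$. Otherwise, segments whose ends tend to $e'$ would accumulate at a point of $\partial K$. The function $\sum_{c<h}V_c$ would be constant along the nonconstant trajectory of that point, which is impossible. After shifting $x$ and $y$ by fixed times, we may assume that they lie in the interior of $K'$, on the local stable and unstable manifolds respectively.

By (A3), choose a small disc $D\subset W^u(e)$ through $x$ whose tangent space is complementary to $T_xW^s(e')$. Likewise, choose $D'\subset W^s(e'')$ through $y$ complementary to $T_yW^u(e')$. The inclination lemma for flows [14, Ch. 2, §7] says that, as $T\to\infty$, $\varphi_T(D)$ contains discs converging in $C^1$ to any given compact disc of full dimension in $W^u(e')$. Hence $\varphi_T(D)$ meets $D'$ for all large $T$. Since the discs can be arbitrarily small, we obtain $x_T\in D$ with $\varphi_T(x_T)\in D'$, $x_T\to x$ and $\varphi_T(x_T)\to y$.

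By (A2), the segment between these points lies in $\mathcal X$, so it stays in $K$. Therefore $\xi^+(x_T)$ and $\xi^-(\varphi_T(x_T))$ are $O(e^{-\lambda T})$. The estimate follows because $\xi^+$ and $\xi^-$ are local coordinates on $D$ and $D'$. $\square$

**Definition 3.** Let $r(A)$ be the size of the largest complex Jordan block of $A$ whose eigenvalue lies on the imaginary axis, with $r(A)=1$ if there is none. For an integer $r\ge1$, let
$$b(r)=\max\{3,\ 2+\lfloor\log_2r\rfloor\}.$$

## 3 Main Theorem

**Theorem 1.** *Under Assumption 1, the following are equivalent for integers $k,r\ge1$:*

- *(T1) There is a one-to-one linear immersion with $k$ pieces and $r(A)\le r$.*
- *(T2) There is a linear immersion with $k$ pieces and $r(A)\le r$ that collapses no nonconstant trajectory to a point.*
- *(T3) $h\le b(r)^k$.*

*When these hold, the pieces in (T1) can be chosen disjoint, invariant and locally closed.*

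The proof is in Appendix A. Informally, one piece can accommodate all trajectories that cross any of $b(r)-1$ chosen cross-sections. The remaining trajectories fall into $b(r)$ separated groups, which can share the remaining pieces.

**Corollary 1.** *Under Assumption 1, there is a one-to-one linear immersion that is continuous at every non-equilibrium state. If $h\ge4$, the least possible value of $r(A)$ for such an immersion is $2^{h-2}$.*

**Corollary 2.** *Under Assumption 1, let $m_k$ be the least dimension of a one-to-one linear immersion with $k$ pieces, and let $\beta=\lceil h^{1/k}\rceil$. If $\beta\le3$, then $m_k\le4n+5$. If $\beta\ge4$, then*
$$2^{\beta-2}\le m_k\le(2n+2)(\beta-1)2^\beta+1.$$

Corollary 1 is the case $k=1$. In Corollary 2, (T3) forces $b(r(A))\ge\beta$, which gives the lower bound. The upper bounds are the dimensions of the constructions in Appendix A.1.

**Example 2.** Consider $n$ switches $\dot x_j=x_j-x_j^3$ on $[-1,1]^n$. The invariant manifolds are products of scalar ones, so Assumption 1 holds. Each arrow changes at least one zero coordinate to $\pm1$, and $h=n+1$. For $n\ge3$, an immersion as in Corollary 1 therefore needs at least $2^{n-1}$ dimensions.

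For $n=80$, the partition by $\omega$-limit sets has $3^{80}$ cells, whereas Theorem 1 gives:

| Number of pieces | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Least $r(A)$ | $2^{79}$ | $128$ | $8$ | $1$ |

With four pieces, a diagonal system of dimension $325$ suffices.

## 4 Implication for Learning Piecewise Linear Immersions

Regional Koopman models usually parameterize each piece by polynomials or neural networks. Such maps are locally Lipschitz, which is more than Theorem 1 requires. This extra regularity removes the benefit of Jordan blocks.

Say that the pieces are *Hölder*, or *Lipschitz*, if the restriction of $F$ to each piece is locally Hölder, or locally Lipschitz. The Hölder exponent may vary from point to point.

**Theorem 2.** *Under Assumption 1, a one-to-one linear immersion with $k\ge1$ Hölder pieces exists if and only if $h\le3^k$. In that case, there is one with $k$ invariant Lipschitz pieces and a diagonal matrix of size $4n+5$. If $h>3^k$, every linear immersion with $k$ Hölder pieces collapses some nonconstant trajectory to a point.*

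The proof is in Appendix B. Consider a model in which a classifier selects one of $k$ locally Lipschitz encoders, each with its own linear dynamics on an invariant region. Taking the direct sum of the matrices, and recording the selected region in a constant coordinate, puts it in the form of Definition 1. Thus no such model is exact and one-to-one when $k<\log_3h$, whatever the classifier and the lifted dimension. This is a limit on exact representation, and does not by itself bound approximation errors.

## 5 Extension of the Main Theorem

Suppose that $\mathcal X$ is asymptotically stable, with domain of attraction $\mathcal B$. Add a formal equilibrium $\infty$ with $W^u(\infty)=\mathcal B\setminus\mathcal X$, so that $\infty\to e$ exactly when $W^s(e)\not\subseteq\mathcal X$. Let $h_\infty\in\{h,h+1\}$ be the height when chains may start at $\infty$.

**Theorem 3.** *Suppose that Assumption 1 holds, $\mathcal X$ is asymptotically stable, and the flow on $\mathcal B$ is complete in both time directions. Then Theorem 1 holds for immersions defined on $\mathcal B$, with $h_\infty$ in place of $h$.*

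**Proof.** The $\omega$-limit set of a point of $\mathcal B$ is an internally chain transitive subset of $\mathcal X$, and hence an equilibrium [13, Ch. II]. Since $\mathcal X$ attracts compact subsets of $\mathcal B$ uniformly, every backward trajectory in $\mathcal B\setminus\mathcal X$ eventually leaves each such subset. The flow therefore extends to the one-point compactification $\mathcal B\cup\{\infty\}$, where $\infty$ is a repelling equilibrium of rank zero.

Conley's theorem applies to this compact metrizable space. So does Lemma 1 without its Lipschitz statement, using a continuous $\chi_c$. Each section $\{\tau_c=0\}$ is a compact subset of $\mathcal B$. These are all the facts needed for continuity and injectivity in Appendix A.1.

Appendix A.2 uses Lemma 2 only without its convergence rate. That part of the lemma also holds for $e=\infty$, because the open set $\mathcal B\setminus\mathcal X$ contains the required transverse disc. $\square$

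**Example 3.** The Duffing system $\dot x_1=x_2$, $\dot x_2=-0.5x_2+x_1-x_1^3$ has no continuous one-to-one linear immersion on $\mathbb R^2$ [1]. Its flow is complete, since its energy grows at most exponentially in backward time. Its global attractor satisfies Assumption 1, and its longest chains are $\infty\to\text{saddle}\to\text{sink}$. Hence $h_\infty=3$. By Theorem 3 and Construction I below, it has a one-to-one immersion in a diagonal linear system that is continuous on the whole plane except at the three equilibria.

## 6 Conclusion

For gradient-like Morse–Smale systems, the longest heteroclinic chain determines how many continuous pieces a one-to-one linear immersion needs. Jordan blocks on the imaginary axis can reduce this number, at an exponential cost in dimension and with a loss of Hölder regularity. We have not required the inverse of the immersion to be continuous. We have also not treated limit cycles. Near a cycle, passage times are constrained by its period, so Lemma 2 fails and the exact trade-off may differ.

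## Appendix A. Proof of the Main Theorem

Clearly (T1) implies (T2).

### A.1 (T3) implies (T1)

We first construct polynomials that equal one at the origin and are small near prescribed distant points. The estimate must be uniform even when these points lie at very different distances.

**Lemma 3.** *Let $d\ge1$. There is a continuous map $w\mapsto G_w$, from $\{w\in\mathbb C^d:\max_j|w_j|\le1\}$ to the complex polynomials of degree less than $2^d$, with $G_w(0)=1$ and the following property. For each $R>0$ there is $C_R$ such that*
$$|G_w(1/w_j+\zeta)|\le C_R|w_j|\qquad\text{whenever }w_j\ne0,\ |\zeta|\le R.\tag{1}$$

**Proof.** For $y\in[1,2]^d$, let the permutation $\sigma$ list the indices in decreasing order of $y_j|w_j|$, with ties broken by index. Define
$$G_{w,y}(t)=\prod_{l=1}^d(1-w_{\sigma(l)}t)^{2^{l-1}},\qquad G_w=\int_{[1,2]^d}G_{w,y}\,dy .$$
The degree bound and the value at zero are clear.

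Fix $w$. For almost every $y$, the nonzero numbers among the $y_j|w_j|$ are distinct. For such $y$, their indices keep their positions under small changes of $w$, and all other factors tend to $1$ as the change tends to zero. The coefficients are uniformly bounded, so dominated convergence gives continuity at $w$.

Now let $j=\sigma(l)$ and $t=1/w_j+\zeta$, so that $|t|\le(1+R)/|w_j|$. Then
$$|1-w_{\sigma(l')}t|\le\begin{cases}(2+R)/|w_j|,&l'<l,\\ R|w_j|,&l'=l,\\ 3+2R,&l'>l,\end{cases}$$
where the last case uses $|w_{\sigma(l')}|\le2|w_j|$. The exponents for $l'<l$ sum to $2^{l-1}-1$, one less than the exponent for $l'=l$. Hence $|G_{w,y}(t)|\le C_R|w_j|$, and integration gives (1). $\square$

**The pieces.** Let $b\ge3$ and $h\le b^k$. For $x\notin E$, the set $J(x)=\{c:x\in O_c\}$ is a nonempty interval of integers in $[1,b^k-1]$. Let $v(x)\in\{0,\dots,k-1\}$ be the largest $v$ such that $J(x)$ contains a multiple of $b^v$. The pieces are the invariant sets $P_v=\{x:v(x)=v\}$. They are locally closed, since each set $\{x:v(x)\ge v\}$ is a union of sets $O_c$.

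For $x\in P_v$, the interval $J(x)$ lies strictly between $qb^{v+1}$ and $(q+1)b^{v+1}$ for a unique integer $q\ge0$. Thus $P_v$ is a disjoint union of finitely many invariant, relatively open *cells*
$$P_v\cap(O_{c_1}\cup\dots\cup O_{c_{b-1}}),\qquad c_l=qb^{v+1}+lb^v .$$
It suffices to immerse every cell, continuously and injectively, in one common linear system. We then send the equilibria to zero, and append one coordinate with zero dynamics that gives distinct labels to all cells and equilibria.

Fix a cell, and abbreviate $\tau_{c_l}$ and $\chi_{c_l}$ to $\tau_l$ and $\chi_l$. On $O_{c_l}$, define
$$\theta_l(x)=\big(1,\varphi_{\tau_l(x)}(x)\big)\in\mathbb R^{2n+2}.$$
This map is bounded and locally Lipschitz. It is constant on trajectories and takes different values on different trajectories.

**Construction I: $b=3$.** Extend $\chi_l\theta_l$ by zero. For $\mu>0$, set
$$u_1(x)=\int e^{\mu s}(\chi_1\theta_1)(\varphi_s(x))\,ds,\qquad u_2(x)=\int e^{-\mu s}(\chi_2\theta_2)(\varphi_s(x))\,ds.\tag{2}$$
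Then $u_1\circ\varphi_t=e^{-\mu t}u_1$ and $u_2\circ\varphi_t=e^{\mu t}u_2$. On $O_{c_l}$, the function $u_l$ is a continuous positive multiple of $\theta_l$. Elsewhere it vanishes.

The proof of Lemma 1 gives $|u_1|\le Ce^{\mu\tau_1}$ and $|u_2|\le Ce^{-\mu\tau_2}$. On the cell, $\mathrm{rk}^+\ge c_1$ and $\mathrm{rk}^-<c_2$, so $\tau_1<+\infty$ and $\tau_2>-\infty$. Hence $(u_1,u_2)$ is continuous on the cell.

At each point of the cell some $u_l$ is nonzero. Its direction determines the trajectory, and its length determines the point on that trajectory. So the map is one-to-one. Including the label, $A$ is diagonal of size $4n+5$.

**Construction II: $b\ge4$.** Use Lemma 3 with $d=b-2$. For $x\in O_{c_l}$, put
$$w^l(x)=\Big(\frac1{\tau_j(x)-\tau_l(x)+\mathrm i}\Big)_{j\ne l},$$
where an entry is zero if $\tau_j(x)$ is infinite. This map is continuous and constant on trajectories, and its entries have modulus at most one. For $\nu\in\{1,\sqrt2\}$, assign to $x$ the function of $t$
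$$g_{l,\nu}[x](t)=e^{\mathrm i\nu(t-\tau_l(x))}\,G_{w^l(x)}\big(t-\tau_l(x)\big)\,\theta_l(x).$$
Set $g_{l,\nu}[x]=0$ for $x\notin O_{c_l}$.

These functions lie in the finite-dimensional space of functions $e^{\mathrm i\nu t}p(t)$, where $p$ is a $\mathbb C^{2n+2}$-valued polynomial of degree less than $2^{b-2}$. Translation in $t$ is a linear flow on this space, with Jordan blocks of size $2^{b-2}$. Since $g_{l,\nu}[\varphi_s(x)](t)=g_{l,\nu}[x](t+s)$, the map $x\mapsto(g_{l,\nu}[x])_{l,\nu}$ is a linear immersion.

Continuity of $g_{l,\nu}$ on $O_{c_l}$ is clear. Let $x$ lie in the cell but outside $O_{c_l}$. Then $x\in O_{c_j}$ for some $j\ne l$. If $x'\to x$ within $O_{c_l}$, then $\tau_j(x')$ stays bounded and $|\tau_l(x')|\to\infty$, so $w^l_j(x')\to0$. Moreover,
$$t-\tau_l(x')=1/w_j^l(x')+\big(t-\tau_j(x')-\mathrm i\big).$$
By (1), $g_{l,\nu}[x']\to0$ locally uniformly in $t$. This proves continuity on the cell.

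Suppose that two points $x,x'$ of the cell have the same image, and choose $l$ with $x\in O_{c_l}$. Since $G_w\ne0$, we have $x'\in O_{c_l}$. Dividing by the first component gives $\theta_l(x)=\theta_l(x')$, so $x'=\varphi_s(x)$ for some $s$. With $G=G_{w^l(x)}$, it follows that $e^{\mathrm i\nu s}G(t+s)=G(t)$ for both $\nu$. Comparing leading coefficients gives $e^{\mathrm is}=e^{\mathrm i\sqrt2s}=1$, so $s=0$.

Including the label, the real dimension is $(2n+2)(b-1)2^b+1$, and $r(A)=2^{b-2}$.

Finally, take $b=b(r)$. If $b=3$, Construction I proves (T1). Otherwise $2^{b-2}\le r$, and Construction II does. $\square$

### A.2 (T2) implies (T3)

We begin with an identity that relates the values of a polynomial near widely separated times. Given nonzero real numbers $t_2,\dots,t_b$, let $d_s=2^{s-2}$ and
$$W_1(t)=t,\qquad W_s(t)=W_{s-1}(t)\,(1-t/t_s)^{d_s}.$$
Thus $\deg W_s=2^{s-1}$. For a vector-valued polynomial $p$, let $\Lambda_s(p)$ and $\Lambda'_s(p)$ be the sums of the residues in $\mathbb C$ of $p(t)/W_s(t)$ and $p(t)/(tW_s(t))$. Then
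$$\Lambda_1(p)=p(0),\quad\Lambda_1'(p)=p'(0),\qquad\Lambda_b(p)=\Lambda_b'(p)=0\ \text{ if }\deg p\le2^{b-1}-2.\tag{3}$$
The last equalities hold because the rational functions are $O(|t|^{-2})$ at infinity.

**Lemma 4.** *Fix $s\ge2$ and $t_2,\dots,t_{s-1}$. There is a constant $\kappa_s$ such that, as $|t_s|\to\infty$,*
$$\Lambda_s(p)-\Lambda_{s-1}(p)-\kappa_s\,p^{(d_s-1)}(t_s)\to0,\qquad\Lambda_s'(p)-\Lambda_{s-1}'(p)\to0 .$$
*The convergence is uniform over polynomials of bounded degree for which $p$ and $p(t_s+\cdot)$ have bounded coefficients.*

**Proof.** Integrate over a fixed circle enclosing $0,t_2,\dots,t_{s-1}$, and over the unit circle around $t_s$. On the fixed circle, $(1-t/t_s)^{-d_s}\to1$ uniformly. This circle contributes $\Lambda_{s-1}(p)+o(1)$, respectively $\Lambda'_{s-1}(p)+o(1)$.

On the other circle, put $t=t_s+\zeta$. Then
$$\frac{p(t)}{W_s(t)}=\frac{p(t_s+\zeta)}{\zeta^{d_s}}\cdot\frac{(-t_s)^{d_s}}{W_{s-1}(t_s+\zeta)} .$$
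Since $\deg W_{s-1}=d_s$, the last factor converges uniformly to a constant. Cauchy's formula gives the first claim. For the second, the extra factor $1/(t_s+\zeta)$ tends to zero. $\square$

Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $A$ for the open left and right half-planes. For each eigenvalue $\mathrm i\nu$ with $\nu\in\mathbb R$, let $\Pi_\nu$ be its spectral projection. Then
$$p_{\nu,z}(t)=e^{(A-\mathrm i\nu)t}\,\Pi_\nu z$$
is a polynomial of degree less than $r(A)$. Call any function $\rho:\mathbb R^m\setminus\ker A\to(0,\infty)$ a *gauge*.

**Lemma 5.** *Let $b\ge3$ and $j\ge1$, and let $F$ be a linear immersion with $r(A)<2^{b-1}$. Let $e_0\to\dots\to e_b$ and $H=H(e_0,e_b)$. Then the following statement is false:*

$(*)$ *For every $s\in\{0,\dots,b-1\}$ and every gauge $\rho$, there are an open set $U$ meeting $H(e_s,e_{s+1})$ and a nonempty set $Z\subset\mathbb R^m\setminus\ker A$ of at most $j$ points with $F(U\cap H)\subseteq\bigcup_{z\in Z}B(z,\rho(z))$.*

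**Proof.** Assume $(*)$. We will glue a trajectory through $b$ such open sets, at times that force one of the centers into $\ker A$.

Order the connections as $H_s=H(e_s,e_{s+1})$ for $1\le s<b$, and $H_b=H(e_0,e_1)$. When $(*)$ is applied to $H_s$, denote the resulting sets by $U_s$ and $Z_s$, and the union of the balls by $Q_s$. Put $\gamma=1/(4mj^b)$. Let $\delta>0$ be a constant depending only on $A$, $b$ and $j$, to be specified at the end.

*Step 1: Choosing the sets and times.* Apply $(*)$ to $H_1$ with the gauge $\rho(z)=\delta|Az|$. Put $\eta=\delta\min_{z\in Z_1}|Az|>0$ and $t_1=0$.

For $s=2,\dots,b$, proceed as follows. The earlier times determine $\kappa_s$, and hence
$$L_{s,\nu}=\kappa_s(A-\mathrm i\nu)^{d_s-1}\Pi_\nu .$$
Apply $(*)$ to $H_s$ with a constant gauge $\varepsilon_s$ such that $\|L_{s,\nu}\|\varepsilon_s\le\eta$ for all $\nu$. Then choose $t_s$, positive for $s<b$ and negative for $s=b$, with three properties.

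(a) There is a point $x_s$ with $\varphi_{t_l}(x_s)\in U_l$ for all $l\le s$. It lies in $H(e_1,e_{s+1})$ if $s<b$, and in $H$ if $s=b$.

(b) Whenever $z\in Q_1$ and $e^{At_s}z\in Q_s$, each polynomial $p=p_{\nu,z}$ satisfies
$$\big|\Lambda_s(p)-\Lambda_{s-1}(p)-e^{-\mathrm i\nu t_s}L_{s,\nu}e^{At_s}z\big|\le\eta,\qquad|\Lambda'_s(p)-\Lambda'_{s-1}(p)|\le\eta .$$
For such $z$, we also have $|\Pi_+z|\le\eta$ if $s<b$, and $|\Pi_-z|\le\eta$ if $s=b$.

(c) For every $\nu\ne0$ and all $z_l\in Z_l$, the sums
$$S_s=\Pi_\nu z_1+\sum_{l=2}^se^{-\mathrm i\nu t_l}L_{l,\nu}z_l$$
satisfy $|S_s|\ge\gamma|S_{s-1}|$.

*Step 2: Such a time exists.* Start with any $x_1\in U_1\cap H_1$. Property (a) holds for all large $|t_s|$ by Lemma 2. For $s<b$, glue $x_{s-1}$ to a point of $U_s\cap H_s$. For $s=b$, glue a point of $U_b\cap H_b$ to $x_{b-1}$ with $T=-t_b$, and let $x_b$ be the endpoint of the segment. In both cases, the earlier conditions persist because they are open.

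Property (b) also holds for all large $|t_s|$. The first two estimates follow from Lemma 4, since $Q_1$ and $Q_s$ are bounded and
$$p_{\nu,z}(t_s+\cdot)=e^{-\mathrm i\nu t_s}\,p_{\nu,\,e^{At_s}z}.$$
The last estimates follow from $\Pi_\pm z=e^{-At_s}\Pi_\pm(e^{At_s}z)$.

For (c), fix vectors $S,S'$ and consider the phases $\alpha$ on the unit circle with $|S+\alpha S'|<\gamma|S|$. If one exists, then $|S'|>|S|/2$, so any two are less than $4\gamma$ apart. They thus occupy a fraction at most $2\gamma$ of the circle. Each choice of $\nu,z_1,\dots,z_s$ therefore excludes a periodic set of times of density at most $2\gamma$. There are at most $mj^b$ choices, so the excluded times have upper density at most $1/2$ on either half-line. Hence (c) holds for some arbitrarily large $|t_s|$ of the required sign.

*Step 3: The contradiction.* Let $z=F(x_b)$. By (a) and the invariance of $H$, we have $e^{At_s}z\in Q_s$ for all $s$. Let $z_s\in Z_s$ be the center of a ball containing this vector. Put $\Delta=\delta|Az_1|$, so that $\eta\le\Delta$ and $|z-z_1|\le\Delta$.

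The polynomials $p_{\nu,z}$ have degree at most $2^{b-1}-2$. Sum the estimates in (b) over $s$, use (3), and replace each $e^{At_s}z$ by $z_s$. This gives
$$|(A-\mathrm i\nu)\Pi_\nu z_1|\le C\Delta\quad\text{for all }\nu,\qquad|S_b|\le C\Delta\quad\text{for }\nu\ne0,$$
where $C$ depends only on $A$ and $b$. By (c), $|\Pi_\nu z_1|\le C\gamma^{1-b}\Delta$ for $\nu\ne0$. Since $b\ge3$, we have $t_2>0>t_b$, so (b) also gives $|\Pi_\pm z_1|\le C\Delta$. Finally,
$$Az_1=A\Pi_+z_1+A\Pi_-z_1+\sum_\nu(A-\mathrm i\nu)\Pi_\nu z_1+\sum_{\nu\ne0}\mathrm i\nu\,\Pi_\nu z_1 .$$
Thus $|Az_1|\le C'\delta|Az_1|$, where $C'$ depends only on $A$, $b$ and $j$. Taking $\delta<1/C'$ at the outset contradicts $Az_1\ne0$. $\square$

**Proof that (T2) implies (T3).** Let $F$ satisfy (T2), with pieces $P_1,\dots,P_k$. Then $F(x)\notin\ker A$ for $x\notin E$. Put $b=b(r)$, so that $r(A)<2^{b-1}$.

Call an open set $U$ *$(j,\rho)$-controlled* if there are $j$ distinct indices $c$ for which $F(U\cap P_c)\subseteq B(z_c,\rho(z_c))$ with some $z_c\notin\ker A$. Continuity on the pieces gives the following shrinking property. If $U$ is $(j,\rho)$-controlled and $x\in U\setminus E$ belongs to a piece with a further index, then a smaller neighborhood of $x$ is $(j+1,\rho)$-controlled.

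*Claim.* If a chain with $b^{j-1}$ arrows joins $e$ to $e'$, then for every gauge $\rho$, some $(j,\rho)$-controlled open set meets $H(e,e')$.

For $j=1$, take a small neighborhood of any point of $H(e,e')$. Assume the claim for $j$, and consider a chain with $b^j$ arrows. Divide it into $b$ equal chains with endpoints $e_0,\dots,e_b$. By Lemma 2, $e_0\to\dots\to e_b$.

Suppose that, for some $\rho$, no $(j+1,\rho)$-controlled open set meets $H=H(e_0,e_b)$. For any $s$ and any gauge $\rho'$, the inductive hypothesis gives a $(j,\min\{\rho,\rho'\})$-controlled open set $U$ meeting $H(e_s,e_{s+1})$. By the shrinking property, $U\cap H$ is covered by its $j$ controlled pieces. This is statement $(*)$, contrary to Lemma 5. The claim follows.

If $h>b^k$, there is a chain with $b^k$ arrows. The claim then produces $k+1$ distinct indices in $\{1,\dots,k\}$, which is impossible. $\square$

## Appendix B. Proof of Theorem 2

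**Existence.** Suppose $h\le3^k$, and use Construction I. The maps $\chi_l\theta_l$ are Lipschitz on $\mathcal X$. By compactness, $\varphi_s|_{\mathcal X}$ has Lipschitz constant at most $Ce^{L|s|}$ for some $C$ and $L$. Choose $\mu>L$.

Near a point of the cell, $\tau_1$ is bounded above. So the first integral in (2) extends only over a fixed half-line $s\le s_0$. There,
$$|u_1(x)-u_1(x')|\le C'|x-x'|\int_{-\infty}^{s_0}e^{\mu s+L|s|}\,ds,$$
and the integral is finite. The same argument applies to $u_2$, because $\tau_2$ is locally bounded below. Hence the pieces are Lipschitz.

**Necessity.** Let $F$ have $k$ Hölder pieces and collapse no nonconstant trajectory. Call an open set $U$ *$j$-regular* if, for $j$ distinct indices $c$, the map $F|_{U\cap P_c}$ is Hölder and has its image in a compact subset of $\mathbb R^m\setminus\ker A$. The shrinking property of Appendix A.2 holds for this notion too.

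We claim that if a chain with $3^{j-1}$ arrows joins $e$ to $e'$, then some $j$-regular open set meets $H(e,e')$. As before, this implies $h\le3^k$, and the case $j=1$ is immediate.

For the inductive step, divide a chain with $3^j$ arrows into thirds with endpoints $e_0,\dots,e_3$. For $s=1,2,3$, choose a $j$-regular set $U_s$ and a point $y_s\in U_s\cap H(e_{s-1},e_s)$. Suppose that no $(j+1)$-regular set meets $H=H(e_0,e_3)$. Then each $U_s\cap H$ is covered by the $j$ corresponding pieces.

Apply Lemma 2 to $y_1,y_2$ with a large time $T$. Then glue the resulting point to $y_3$ with a sufficiently large time $T'\ge2T$. For every large $T$, we obtain $x_T\in H$ with
$$|x_T-y_1|+|\varphi_T(x_T)-y_2|\le Ce^{-\lambda T},\qquad\varphi_{T'}(x_T)\in U_3 .$$

Each of the Hölder maps $F|_{U_s\cap P_c}$ extends to the closure of its domain. For $s=1,2$, let $Z_s$ be the finite set of values at $y_s$ of those extensions that are defined there. It is disjoint from $\ker A$, and the remaining domains have positive distance from $y_s$. So there are $C',\lambda'>0$ such that, for each large $T$, some pair $(z_1,z_2)\in Z_1\times Z_2$ satisfies
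$$|F(x_T)-z_1|+|e^{AT}F(x_T)-z_2|\le C'e^{-\lambda'T}.\tag{4}$$
Fix a pair that occurs for a set $\mathcal T$ of times with positive upper density, measured with outer Lebesgue measure.

Both $F(x_T)$ and $e^{AT'}F(x_T)$ are bounded, while $T$ and $T'-T$ tend to infinity. Hence $\Pi_\pm e^{AT}F(x_T)\to0$, so $\Pi_\pm z_2=0$.

The norm of $e^{-AT}\Pi_\nu$ grows at most polynomially. Therefore (4) gives
$$e^{-\mathrm i\nu T}p_{\nu,z_2}(-T)=e^{-AT}\Pi_\nu z_2\longrightarrow\Pi_\nu z_1\qquad\text{along }\mathcal T .$$
The polynomial $p_{\nu,z_2}$ is bounded on an unbounded set, so it is constant and $(A-\mathrm i\nu)\Pi_\nu z_2=0$. If $\nu\ne0$ and $\Pi_\nu z_2\ne0$, then $e^{-\mathrm i\nu T}$ converges along $\mathcal T$, which would force $\mathcal T$ to have density zero. Thus $\Pi_\nu z_2=0$ for every $\nu\ne0$.

Together these facts give $Az_2=0$, contrary to $Z_2\cap\ker A=\emptyset$. This proves the claim and the theorem. $\square$
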